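# Exact Expressive Power of One Transformer with Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill and Sabharwal (2025) proved that averaging-hard-attention transformers with polynomial padding and $O(\log^d n)$ looping recognize exactly $\mathsf{FO}$-uniform $\mathsf{TC}^d$. Their construction uses new weights for each language, and it preserves depth only up to a constant factor. Must the weights depend on the language at all? We show that they need not. We construct one causally masked transformer $U$, with no position encodings, one head per layer, and a single layer in its loop. For every $d\ge0$, the languages that $U$ recognizes with $(n+2)^k$ blank tokens and $k\lceil\log_2(n+2)\rceil^d$ loops, for $k=1,2,\dots$, are exactly $\mathsf{FO}$-uniform $\mathsf{TC}^d$. There is no prompt: the exponent of the padding selects the algorithm. We also determine the power of $U$ up to an *additive* constant in depth. For every definable, polynomially bounded $r$, looping $r(n)+O(1)$ times gives exactly the uniform polynomial-size threshold circuits of depth $r(n)+O(1)$. The same weights thus capture uniform $\mathsf{NC}$ and $\mathsf P$, and with exponential padding they capture the counting hierarchy and $\mathsf{PSPACE}$.

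## 1 Introduction

Padding and looping give a transformer more computation without giving it more parameters. Padding appends blank tokens to the input (Pfau et al., 2024), and looping repeats a block of layers. Merrill and Sabharwal (2025) determined what these resources provide. Writing $\mathsf{AHAT}^d_*$ for the languages recognized by averaging-hard-attention transformers with polynomial padding and $O(\log^d n)$ depth, they proved

$$\mathsf{AHAT}^d_*=\mathsf{FO}\text{-uniform }\mathsf{TC}^d\qquad(d\ge0).$$

London and Kanade (2025) obtained a constant-depth analogue for softmax transformers whose parameters and position encodings are generated from the input length. Svete et al. (2026) extended these equivalences across attention types, widths and precisions.

In all these characterizations, the language is chosen first and the transformer second. At inference time the order is reversed: the weights are given, and only the padding and looping can change. How much can be reached from a single set of weights?

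Our first contribution is to show that the whole class can be reached. There is one transformer $U$, depending only on the alphabet, that recognizes every language in $\mathsf{AHAT}^d_*$ with polynomial padding and $O(\log^d n)$ loops, for every $d$ (Theorem 2).

Our second contribution is to remove the constant factor in depth. The loop of $U$ consists of one attention head and one feedforward sublayer, and each iteration is worth exactly one level of threshold gates (Theorem 1). This holds from constant to polynomial depth, and at every precision from logarithmic to exact. It also extends to superpolynomial padding (Theorem 3). Table 1 lists the resulting classes.

| Blank tokens | Loops | Languages recognized by $U$ |
|---|---|---|
| $n^{O(1)}$ | $r(n)+O(1)$ | uniform threshold depth $r(n)+O(1)$, polynomial size |
| $n^{O(1)}$ | $O(\log^d n)$, $d\ge0$ | $\mathsf{FO}$-uniform $\mathsf{TC}^d$ |
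| $n^{O(1)}$ | $n^{O(1)}$ | $\mathsf P$ |
| $2^{n^{O(1)}}$ | $O(1)$ | the counting hierarchy $\mathsf{CH}$ |
| $2^{n^{O(1)}}$ | $n^{O(1)}$ | $\mathsf{PSPACE}$ |

*Table 1: Every row is an equality, and every row uses the same weights. Sections 6 and 7 give the exact schedules.*

Fixed transformers are known to execute programs that are written into their input (Giannou et al., 2023; Qiu et al., 2025). The input of $U$ contains only the word and identical blanks. Transformers are also known to evaluate circuits with two layers per level, when the circuit is supplied in the input (Merrill and Sabharwal, 2023, 2025) or in the position encodings (London and Kanade, 2025). Ito et al. (2026) use one iteration per level for formulas supplied in the input, with a special position encoding. Our transformer handles arbitrary fan-out at that rate, and it builds the circuit itself.

The proof has three steps.

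1. Under causal masking, a token cannot know how many blanks follow it, so it cannot know which program is wanted. We lay out all programs along the padding and let the last token choose among the results (Section 3).
2. A fixed stack of layers can evaluate a fixed formula, but the formulas that describe uniform circuits have unbounded quantifier depth. We move their quantifiers into the circuit at an additive cost in depth (Section 4).
3. A single layer must route values, count them, and restore exact bits despite rounding. We give each wire a token that evaluates the gate at its source and fires exactly once (Section 5).

## 2 Preliminaries

### 2.1 Averaging-Hard-Attention Transformers

We use the architecture of Merrill and Sabharwal (2025). Fix a finite alphabet $\Sigma$. On input $w\in\Sigma^n$ with $\Lambda\ge2$ blanks, the transformer reads $\triangleright\, w\,\square^\Lambda$ at positions $0,\dots,N$, where $N=n+\Lambda$. Each symbol has a fixed embedding, and there are no position encodings. Throughout, we write $b=n+2$.

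A layer is an attention sublayer followed by a feedforward sublayer. Each sublayer adds its output to the residual stream $\mathbf h_i$. It reads the stream through *masked pre-norm*, as $\mathbf z_i=\operatorname{norm}(\boldsymbol\Pi\mathbf h_i)$ for its own matrix $\boldsymbol\Pi$. We use RMS norm scaled to unit length: $\operatorname{norm}(\mathbf v)=\mathbf v/\|\mathbf v\|$, with $\operatorname{norm}(\mathbf 0)=\mathbf 0$.

Queries, keys and values are linear images of $\mathbf z_i$. At position $i$, a head returns the mean of the values at those $j\le i$ that maximize $\mathbf q_i\cdot\mathbf k_j$. The attention sublayer outputs a linear image of this mean. A feedforward sublayer outputs $\mathbf W_2\operatorname{ReLU}(\mathbf W_1\mathbf z_i)$. The transformer accepts if a designated coordinate of the final $\mathbf h_N$ is positive.

**Layer-norm hash.** We use the two-dimensional form of the hash of Merrill and Sabharwal (2024),
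$$\phi(x)=(x,1)/\sqrt{x^2+1}.$$
For distinct integers $0\le x,y\le N$, the inequality $1-\cos\alpha\ge\frac12\sin^2\alpha$ gives
$$1-\phi(x)\cdot\phi(y)\ \ge\ \frac{(x-y)^2}{2(1+x^2)(1+y^2)}\ \ge\ \frac1{8N^4}.\tag{1}$$

### 2.2 Padding and Looping

**Definition 1.** A *looped transformer* $T$ has three fixed blocks of layers: a prelude, a loop and a coda. We write $T(w;\Lambda,R)\in\{0,1\}$ for its decision with $\Lambda$ blanks when the loop is run $R\ge1$ times. For functions $\Lambda$ and $R$ of $n$, we write $L(T;\Lambda,R)$ for the language it accepts.

**Precision.** Numbers may be fixed-point or floating-point with precision $p$, or exact reals. Appendix A gives the rounding conventions. We require only $p\ge c_0\log_2(N+R)$, where $c_0$ depends only on $\Sigma$. For polynomial padding and looping, this is logarithmic precision. Put $\varepsilon=2^{-p}$, with $\varepsilon=0$ for exact reals.

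### 2.3 Logic

Let $\mathfrak A(w,B)$ be the structure with universe $\{0,\dots,B-1\}$, the relations $x+y=z$ and $xy=z$, and predicates $Q_\sigma$ for $\sigma\in\Sigma\cup\{\triangleright,\square\}$. Here $Q_\sigma(x)$ says that position $x$ of $\triangleright\,w\,\square\square\cdots$ holds $\sigma$. All formulas are first-order, with equality. A formula is *numerical* if it does not use $Q_\sigma$ for any $\sigma\in\Sigma$.

We use two classical facts (see Schweikardt, 2005). First, the relation $x^y=z$ is definable in these structures by one formula (Bennett, 1962), so digits in any base are definable. Second, for fixed $j$, addition and multiplication of $j$-tuples, read as base-$B$ numerals, are definable.

### 2.4 Circuit Complexity

A threshold circuit has constants, input gates that test "$w_i=\sigma$", NOT gates, and AND, OR and MAJ gates of unbounded fan-in.

A *scale* is a function $B(n)=b^{m(n)}$, where each $m(n)$ is a positive integer coprime to $6$. Until Section 7, the reader may take $B=b$.

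**Definition 2.** A circuit family is *uniform at scale $B$* if its gates are named by tuples of fixed length over $\{0,\dots,B-1\}$, and numerical formulas in $\mathfrak A(w,B)$ define its gate types, input labels, wires and output gate. A function $r(n)$ is *definable* at scale $B$ if a numerical formula defines its base-$B$ numeral, as a tuple of fixed length. For such $r$, let $\mathsf{TC}_B[r]$ be the class of languages with threshold circuits of depth $r(n)+O(1)$ that are uniform at scale $B$.

At scale $b$ this is ordinary $\mathsf{FO}$-uniformity with polynomial size (Barrington et al., 1990), and we write $\mathsf{TC}[r]$. In particular,
$$\mathsf{FO}\text{-uniform }\mathsf{TC}^d=\bigcup_c\mathsf{TC}\big[c\lceil\log_2b\rceil^d\big].$$

## 3 Causal Transformers Evaluate Formulas on Many Prefixes at Once

Hard attention averages over exact ties, and rounding can break a tie. We therefore begin by making pre-norm lossless.

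Every sublayer below reads a bounded number of two-dimensional vectors. Let $\rho_0$ bound this number, and let $\gamma\le1/(64\rho_0)$ be a power of two. The bound $\rho_0$ does not depend on $\gamma$. A *$\gamma$-vector* is a representable two-dimensional vector whose length is within $3\varepsilon$ of $\gamma$. The embedding provides a constant coordinate and an indicator for each symbol. Outside the loop, results are always written to unused coordinates, which start at zero.

**Lemma 1 (Exact reading).** *A sublayer can read any $\rho\le\rho_0$ $\gamma$-vectors so that they appear in $\mathbf z_i$ with no error.*

*Proof.* Let $\boldsymbol\Pi\mathbf h_i$ list these vectors, followed by $\gamma^{-2}-\rho$ copies of the scalar $\gamma$. Its squared length differs from $1$ by at most
$$3\rho\varepsilon(2\gamma+3\varepsilon)\le7\rho_0\gamma\varepsilon\le\varepsilon/8,$$
where we take $c_0$ large enough that $9\varepsilon\le\gamma$. Normalization thus multiplies each coordinate by $1+\delta$ with $|\delta|\le\varepsilon/8$. By property (D2) of Appendix A, rounding restores the original coordinate. ∎

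A *flag* assigns a bit $f$ to each position. It is stored exactly and is read as the code $\gamma(f,1-f)$. A *number* assigns an integer $f(i)\in[0,i]$ to each position $i$. It is stored as the code $H(f(i))$, where $H(x)=\gamma\phi(x)+O(\varepsilon)$ is a $\gamma$-vector computed once, at position $x$. All other occurrences of $H(x)$ are exact copies.

**Lemma 2.** *Let $f,g$ be numbers, and let $F,G$ be tuples of numbers and flags of the same fixed shape. A fixed stack of one-head layers computes each of the following at every position $i$:*

1. *the number $i$, Boolean combinations of flags, and the flag $[f(i)\le g(i)]$;*
2. *(index) the tuple $F(f(i))$;*
3. *(search) the flag $[\exists j\le i:\ G(j)=F(i)]$;*
4. *(rank) the number $\#\{j<i:\ F(j)=F(i)\}$;*
5. *(root) the number $s(i)=\lfloor\sqrt i\rfloor$.*

The proof is in Appendix B. The next lemma uses one token per variable assignment, as in Merrill and Sabharwal (2025, Lemma 2). The difference is that we do this for all universe sizes simultaneously, in an order compatible with the causal mask.

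**Lemma 3.** *Fix finitely many formulas $\psi(g,h)$. There is an injective polynomial $P(M,g,h)$ on $\mathbb N^3$, with nonnegative integer coefficients and strictly increasing in each argument, such that the following holds. For $g,h\le M$, call position $P(M,g,h)$ the* cell *$(M,g,h)$. A fixed stack of one-head layers marks the cells and computes, at each cell, the numbers $M,g,h$ and the truth value of each $\psi(g,h)$ in $\mathfrak A(w,M+1)$.*

*Proof.* **Pairs.** Put $\langle x,y\rangle=(x+y)^2+x$. The rank of $i$ under $s$ is $\pi_1(i)=i-s(i)^2$. Position $i$ codes a pair exactly when $\pi_1(i)\le s(i)$; call this flag $\mathsf{pair}$. Let $\pi_2$ be the rank under $(\mathsf{pair},\pi_1)$. At $i=\langle x,y\rangle$, the earlier positions of the same class are $\langle x,y'\rangle$ for $y'<y$. Hence $\pi_1(i)=x$ and $\pi_2(i)=y$.

**Tuples.** Nest pairs to the right to code tuples $\langle x_0,\dots,x_J\rangle$, for a fixed $J$. Repeated indexing tests whether $i$ is such a code and recovers the entries. Call the tuple *valid* if all entries are at most $x_0$. Its position satisfies $i\ge x_0^2+x_0$.

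**Atoms.** For the moment, replace multiplication by the relation $y=x^2$, and use the universe $\{0,\dots,x_0\}$. Let $x,y,z$ be entries of a valid tuple. Equality and $Q_\sigma(x)$ follow by comparison and indexing. So does $y=x^2$, which says that $s(y)=x$ and $\pi_1(y)=0$. To test $x+y=z$, search for a position where $(\mathsf{pair},\pi_1,\pi_2,s)=(1,x,y,z)$. If the equation holds, that position is $z^2+x\le i$, so the search finds it.

**Quantifiers.** Take a prenex formula with free variables $x_0,\dots,x_3$ and quantified variables $x_4,\dots,x_J$, in that order. Let $\psi_t$ retain only its last $J-t$ quantifiers. By downward induction on $t$, we compute a flag that equals $\psi_t$ at all valid tuples with $x_{t+1}=\dots=x_J=x_0$. The case $t=J$ is a Boolean combination of atoms.

To apply $\exists x_t$, search for a valid tuple that agrees with the current one outside $x_t$ and has its $\psi_t$ flag set. The answer is needed only where $x_t=x_0$. Pairing is increasing in each entry, so every candidate then lies at or before the current position. Universal quantifiers are dual.

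**Multiplication.** Put $(x_1,x_2,x_3)=(M,g,h)$, and require $x_0=(M+M)^2$ and $g,h\le M$. In each $\psi$, restrict the quantifiers to $[0,M]$ and replace $xy=z$ by $(x+y)^2=x^2+y^2+z+z$. All intermediate values are at most $4M^2$. Add dummy quantifiers so that the resulting formulas share one $J$, and take
$$P(M,g,h)=\langle4M^2,M,g,h,4M^2,\dots,4M^2\rangle.\qquad∎$$

## 4 The Padding Exponent Encodes a Circuit Family

A *threshold system* has nodes $0,\dots,S-1$, weights $a(u,v)\in\{-S,-1,0,1,2\}$ and biases $\theta(v)\in\{0,1\}$. It evolves by
$$y_0(v)=0,\qquad y_{t+1}(v)=\Big[\theta(v)+\sum_ua(u,v)\,y_t(u)>0\Big].$$
Its output at time $t$ is $y_t(0)$.

**Definition 3 (Programs).** A *program* is a pair of integers $K\ge1$ and $e\ge0$. Given $w$ and $B\ge b$, it defines a system with $S=B^K$ nodes, each viewed as $K$ digits in base $B$.

Number the atomic formulas in $2K$ variables lexicographically by their relation symbol and three variable indices, some possibly unused. This gives $\nu_K=(|\Sigma|+5)(2K)^3$ atoms. Let $\tau(u,v)<2^{\nu_K}$ be the integer whose bits are their truth values on the digits of $u$ and $v$. Let $\tau^\circ(u,v)$ be the same integer with the bits of all $Q_\sigma$ atoms cleared. Write $e[j]$ for the $j$-th decimal digit of $e$. Then $a(u,v)$ is the entry of $(-S,-1,0,1,2)$ with index $e[\tau^\circ(u,v)]\bmod5$, and $\theta(v)=\lfloor e[\tau(v,v)]/5\rfloor$.

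Thus $e$ holds two independent truth tables. They can specify any weights given by quantifier-free arithmetic conditions, and any biases given by a quantifier-free formula. Quantifier-free descriptions of circuits are a familiar tool (see Immerman, 1999). We need a version whose cost in depth is additive.

**Lemma 4.** *Let $C$ be a threshold circuit family of depth at most $D(n)$, uniform at scale $B$. There is a constant $c$ such that, for every sufficiently large $K$, some program $(K,e)$ satisfies $y_t(0)=C(w)$ for all $w$ and all $t\ge D(n)+c$.*

*Proof.* Give each gate $f$ a private constant gate $1_f$ of value $1$. The gates OR, NOT, AND and MAJ become, respectively,
$$\textstyle\sum f>0,\qquad1-f>0,\qquad1+\sum(f-1_f)>0,\qquad\sum(2f-1_f)>0.$$
If MAJ accepts ties, add $1$ to the last sum. Treat an input or constant gate as a gate whose bias is its truth value. Every gate now has the form
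$$\operatorname{val}(g)=\Big[\theta_C(g)+\sum_fa_C(f,g)\operatorname{val}(f)>0\Big],$$
with definable $a_C\in\{-1,0,1,2\}$ and $\theta_C\in\{0,1\}$. The depth has not increased. Let the gate names have $j$ digits, treat unused names as constant $0$, and rename so that the output gate is the zero tuple.

Write the formulas "$\theta_C(g)=1$" and "$a_C(g,h)\ne\lambda$", for $\lambda\in\{-1,1,2\}$, using $\neg,\vee,\exists$. The system has three kinds of nodes. Weights and biases not listed are zero.

- **Formula nodes.** There is one for each occurrence of a subformula and each assignment to its free variables. An atom has its truth value as bias. A negation has bias $1$ and receives weight $-1$ from its argument. A disjunction or existential formula receives weight $1$ from each node of an immediate subformula with a compatible assignment.
- **Wire nodes.** There is one for each triple $(g,h,\lambda)$, whether or not the circuit has that wire. It receives weight $1$ from "$\theta_C(g)=1$", weight $\lambda'$ from every wire node $(f,g,\lambda')$, and weight $-S$ from "$a_C(g,h)\ne\lambda$".
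- **The output node.** It receives the same weights as a wire node whose $g$ is the output gate, without the weight $-S$.

Name each node by a tag of digits $0$ and $1$, then its arguments, then zeros. Give the output node the all-zero name, and leave unused names isolated. The tests $x=0$ and $x=1$ are quantifier-free, since they are $x+x=x$ and $xx=x\wedge x+x\ne x$. The weights depend only on these tests and on equalities between digits. The biases depend also on atoms. So for every large $K$, some $e$ defines this system.

After a number $c'$ of steps depending only on the formulas, all formula nodes are correct and remain so. The positive input to a wire node is at most $1+3B^j\le S$, once $K\ge j+2$. From time $c'+1$ on, every node $(g,h,\lambda)$ with $a_C(g,h)\ne\lambda$ is therefore $0$.

The remaining wire nodes then follow the gate equations. By induction on the depth $t_g$ of $g$, each of them equals $\operatorname{val}(g)$ from time $c'+2+t_g$ on. The same holds for the output node. Take $c=c'+2$. ∎

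We next remove the weights, using the standard device of carrying each bit together with its complement.

**Lemma 5.** *Every threshold system unrolls into a network of MAJ gates on the vertex set $\mathbb N$ with the following properties. Vertex $g$ has level $\lfloor g/(8S^2)\rfloor$. Level $0$ consists of constants. Every other vertex has an odd number of predecessors, all on the preceding level. Vertex $8S^2t$ has value $y_t(0)$.*

*Proof.* The vertices are tuples $(t,v,\beta,j)$ with $v<S$, $\beta<4$ and $j<2S$, numbered $((tS+v)\cdot4+\beta)\cdot2S+j$. For $\beta=0,1,2,3$, the intended values are $y_t(v)$, $1-y_t(v)$, $1$ and $0$. These are constants when $t=0$. The predecessors of $(t+1,v,0,j)$ are:

- $(t,u,0,j')$ and $(t,u,2,j')$, for each $u$ with $a(u,v)>0$ and each $j'<a(u,v)$;
- $(t,u,1,j')$ and $(t,u,3,j')$, for each $u$ with $a(u,v)<0$ and each $j'<|a(u,v)|$;
- one *bias vertex*, which is $(t,v,2,S)$ if $\theta(v)=1$ and $(t,v,3,S)$ otherwise.

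Among them, the number of ones minus the number of zeros is
$$2\Big(\theta(v)+\sum_ua(u,v)y_t(u)\Big)-1.$$
Their majority is therefore $y_{t+1}(v)$. For $(t+1,v,1,j)$, use the same list with the types exchanged by $0\leftrightarrow1$ and $2\leftrightarrow3$. For $\beta\in\{2,3\}$, the only predecessor of $(t+1,v,\beta,j)$ is $(t,v,\beta,j)$. ∎

Fix $K_0$ such that $2^K\ge\max(\nu_K,4K+6)$ for all $K\ge K_0$.

**Definition 4 (Selection).** For $M\ge b$, factor
$$\lfloor\log_bM\rfloor=2^K3^em,\qquad\gcd(m,6)=1.$$
Call $M$ *admissible* if $M\ge b$ and $K\ge K_0$. It then *selects* the system of program $(K,e)$ with $B=b^m$, and the network of that system.

An admissible $M$ satisfies $M\ge B^{2^K}$. Hence
$$2^{\nu_K}\le M\qquad\text{and}\qquad8S^2\le B^{2K+3}\le\sqrt M.\tag{2}$$

**Lemma 6.** *One fixed list of formulas defines, in $\mathfrak A(w,M+1)$, whether $M$ is admissible and, if so, the number $S$, the weights and biases, and the selected network restricted to $\{0,\dots,M\}$. The formulas are numerical except where they refer to $\theta$.*

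*Proof.* The first blank determines $b$. If there is no blank before position $M$, then $M$ is not admissible. Exponentiation and divisibility define $K,e,m,B,S$.

From the index of an atom, division recovers its relation symbol and variable indices. Digit extraction then gives its truth value on $(u,v)$. So $\tau(u,v)$ is the unique integer below $2^{\nu_K}$ whose bits agree with these values, and it lies in the universe by (2). The same applies to $\tau^\circ$, without reading any symbol of $w$.

Extracting a digit of $e$ gives $a$ and $\theta$; here $e[j]=0$ whenever $10^j>M$. The rules in Lemma 5 use only these functions, division and comparison. ∎

## 5 One Looped Layer Evaluates One Circuit Level

Tokens for wires appear in the two-layer simulations of Merrill and Sabharwal (2023) and London and Kanade (2025). There, one layer copies gate values to wires, and another combines wires into gates. We omit the gate tokens and let each wire evaluate its own source.

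**Lemma 7.** *There are an integer $A\ge2$ and a looped transformer $U$, with one head per layer and one layer in its loop, such that the following holds. Put $M^*=\lfloor N^{1/A}\rfloor$. Then $U(w;\Lambda,R)=1$ if and only if $M^*$ is admissible and the system it selects satisfies $8S^2R\le M^*$ and $y_R(0)=1$.*

*Proof.* **Prelude.** By Lemmas 3 and 6, fixed layers compute the following flags at each cell $(M,g,h)$ with $M$ admissible. They refer to the network selected by $M$.

- $\mathsf{edge}$: $g$ is a predecessor of $h$.
- $\mathsf{active}$: $g\le h$ and $g$ has positive level.
- $\mathsf{out}$: $g=h=8S^2t$ for some $t\ge1$.
- $\mathsf{done}$: $g$ has level $0$.
- $\mathsf{val}$: $g$ has level $0$ and value $1$.

All five flags are $0$ at other positions, including position $0$. At positions that are not cells, the registers for $M,g,h$ hold codes of irrelevant numbers. The embedding initializes two more coordinates to $\mathsf{vote}=0$ and $\mathsf{clock}=1$. The loop changes only $\mathsf{done}$, $\mathsf{val}$, $\mathsf{vote}$ and $\mathsf{clock}$.

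**Looped attention.** Let $\mathsf{bos}$ be the flag of position $0$. The head reads the three numbers and the flags by Lemma 1. Its score from $i$ to $j$ is
$$H(M_i)\cdot H(M_j)+H(g_i)\cdot H(h_j)+\gamma^2\,\mathsf{edge}_j+4\gamma^2(1-\mathsf{active}_i)\,\mathsf{bos}_j .$$

Suppose $i$ is inactive. Hashes have nonnegative inner products, so position $0$ scores at least $4\gamma^2-O(\varepsilon)$. Every other position scores at most $3\gamma^2+O(\varepsilon)$. Thus $i$ attends only to position $0$.

Suppose $i$ is an active cell $(M,g,h)$. Each predecessor $f$ of $g$ satisfies $f<g\le h$, so the cell $(M,f,g)$ lies before $i$. These cells have identical keys, and hence tie exactly, at a score of $3\gamma^2+O(\varepsilon)$. By (1), every other score is smaller by at least $\gamma^2/(8N^4)-O(\varepsilon)>0$. So $i$ attends to exactly one cell for each predecessor of $g$.

The value at $j$ is
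$$\big((2\,\mathsf{val}_j-\mathsf{done}_j)/4,\ -\mathsf{done}_j\big),$$
and its mean is added to $(\mathsf{vote},\mathsf{clock})$.

**Looped feedforward sublayer.** It reads $(z_1,z_2)=\operatorname{norm}(\mathsf{vote},\mathsf{clock})$ and adds
$$\begin{aligned}\Delta\mathsf{val}&=\operatorname{ReLU}(z_2+z_1)-\operatorname{ReLU}(z_2),\\ \Delta\mathsf{done}&=\operatorname{ReLU}(z_2+z_1)+\operatorname{ReLU}(z_2-z_1)-2\operatorname{ReLU}(z_2).\end{aligned}$$
Both updates vanish at $(0,1)$, and also whenever $z_2\le-|z_1|$. At $(\pm1,0)$ they are $\Delta\mathsf{val}=[z_1>0]$ and $\Delta\mathsf{done}=1$.

**Invariant.** We show by induction on the round that inactive positions never change, and that an active cell whose $g$ has level $t$ changes its flags only in round $t$. In that round it sets $\mathsf{done}=1$ and sets $\mathsf{val}$ to the value of $g$. In particular the flags remain bits, so Lemma 1 applies in every round.

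Inactive positions receive the value $(0,0)$ from position $0$, so they stay at $(\mathsf{vote},\mathsf{clock})=(0,1)$. For an active cell of level $t$, there are three cases.

1. *Before round $t$.* The attended cells have level $t-1$ and still have $\mathsf{done}=\mathsf{val}=0$. The cell stays at $(0,1)$.
2. *In round $t$.* All attended cells are done and correct, so $\mathsf{clock}$ becomes exactly $0$. The vote becomes the rounded mean of an odd number of terms $\pm1/4$. Before rounding, this mean has magnitude at least $1/(4N)$, so its sign gives the majority. Normalization returns exactly $(\pm1,0)$, and the flags are set correctly.
3. *In round $t+j$, for $j\ge1$.* Now $\mathsf{clock}=-j$ and $|\mathsf{vote}|\le(j+1)/4\le j/2$. These bounds survive rounding, because rounding is monotone and fixes the multiples of $1/4$ involved. Hence $z_2+|z_1|\le-1/\sqrt5+O(\varepsilon)<0$, and the flags do not change.

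After $R$ rounds, $\mathsf{clock}=0$ holds exactly at the active cells of level $R$.

**Coda.** Choose a power of two $A\ge2$ such that $P(M,M,M)\le M^A$ for all $M\ge2$. The last position computes $M^*$ by iterating the root operation, using indexing. If $M^*$ is admissible, all its cells are present, because $P(M^*,M^*,M^*)\le N$.

Normalizing the single coordinate $\mathsf{clock}$ gives its sign. We can therefore compute the flag $\mathsf{out}\wedge\mathsf{val}\wedge[\mathsf{clock}=0]$. The last position searches for a position with this flag and with $M=M^*$, and accepts if it finds one. The only candidate is the cell $(M^*,8S^2R,8S^2R)$, whose value is $y_R(0)$ by Lemma 5. ∎

Nothing in this construction depends on a language. The alphabet fixes the formulas of Lemma 6, and these fix $P$, $A$, $\rho_0$, $\gamma$ and finally $c_0$.

## 6 One Padded Transformer Recognizes Exactly FO-Uniform $\mathsf{TC}^d$

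The lower bound allows considerable slack in both the padding and the number of loops.

**Lemma 8.** *Let $C$ be a threshold circuit family of depth at most $D(n)$, uniform at scale $B$. There are a constant $c$ and infinitely many $k$ such that $U(w;\Lambda,R)=C(w)$ for all $w$, whenever*
$$B^k\le\Lambda\le bB^k\qquad\text{and}\qquad D(n)+c\le R\le B^{k/(2A)}.$$

*Proof.* Take $c$ and a program $(K,e)$ with $K\ge K_0$ from Lemma 4, and put $k=A\,2^K3^e$. Since $K$ can be arbitrarily large, so can $k$.

Write $B=b^m$ and $\ell=2^K3^em$, so that $B^k=b^{A\ell}$. Then
$$b^{A\ell}\le N<2b\cdot b^{A\ell}\le b^{A(\ell+1)}.$$
Hence $\lfloor\log_bM^*\rfloor=\ell$, and $M^*$ selects the program $(K,e)$ with base $B$. Also $R\le B^{k/(2A)}\le\sqrt{M^*}$, so (2) gives $8S^2R\le M^*$. By Lemmas 7 and 4, $U$ outputs $y_R(0)=C(w)$. ∎

**Lemma 9.** *There is a constant $c_1$, depending only on $\Sigma$, with the following property. For every scale $B$, every $k\ge1$, and every $R(n)\ge1$ definable at that scale, $L(U;B^k,R)$ has threshold circuits of depth at most $R(n)+c_1$ that are uniform at scale $B$.*

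*Proof.* Since $N<B^{k+1}$, arithmetic on tuples defines $M^*$ inside $\mathfrak A(w,B)$ and interprets $\mathfrak A(w,M^*+1)$ there. The condition that $M^*$ is admissible and $8S^2R\le M^*$ is numerical. If it fails, use the constant $0$.

Otherwise, take levels $0,\dots,R$ of the selected network, with output vertex $8S^2R$. By Lemma 6, its wiring is numerical apart from the choice of bias vertices. Replace each wire from a bias vertex by a wire from a subcircuit for $\theta(v)$, or for $1-\theta(v)$ when the receiving vertex has type $1$.

One fixed formula defines $\theta$ in $\mathfrak A(w,M^*+1)$. Turning its connectives and quantifiers into gates gives uniform subcircuits whose depth $c_1$ is independent of $B$, $k$ and $R$. The resulting circuit has depth at most $R+c_1$, and it agrees with $U$ by Lemma 7. ∎

**Theorem 1.** *For every $r$ definable at scale $b=n+2$,*
$$\big\{\,L(U;\ b^k,\ r+k)\ :\ k\ge1\,\big\}=\mathsf{TC}[r].$$

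*Proof.* Lemma 9 gives the inclusion from left to right. Conversely, take a uniform family of depth at most $r+c'$, and let $r\le b^j$. For all large $k$ and all $b\ge2$,
$$r+c'+c\ \le\ r+k\ \le\ b^j+k\ \le\ b^{k/(2A)}.$$
Choose such a $k$ among those supplied by Lemma 8. ∎

**Theorem 2.** *For every $d\ge0$,*
$$\big\{\,L(U;\ b^k,\ k\lceil\log_2b\rceil^d)\ :\ k\ge1\,\big\}=\mathsf{FO}\text{-uniform }\mathsf{TC}^d.$$

*Proof.* Lemma 9 again gives one inclusion. For the other, take a uniform family of depth at most $c'\lceil\log_2b\rceil^d$. For all large $k$ and all $b\ge2$,
$$c'\lceil\log_2b\rceil^d+c\ \le\ k\lceil\log_2b\rceil^d\ \le\ kb^d\ \le\ b^{k/(2A)},$$
so Lemma 8 applies. ∎

Merrill and Sabharwal (2025, Theorems 1 and 2) proved that $\mathsf{AHAT}^d_*\subseteq\mathsf{FO}$-uniform $\mathsf{TC}^d$ for all $d\ge0$, at both logarithmic and polynomial precision. Together with Theorem 2, this lets $U$ replace every transformer in their model.

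**Corollary 2.1.** *Every language in $\mathsf{AHAT}^d_*$ is recognized by $U$ with polynomial padding, $O(\log^dn)$ loops and logarithmic precision.*

Uniform $\mathsf{NC}$ is the union of the uniform classes $\mathsf{TC}^d$, and $\mathsf P$ is the class of languages with $\mathsf{FO}$-uniform polynomial-size circuits (Immerman, 1999). Taking unions in Theorems 2 and 1 gives the following.

**Corollary 2.2.** *With $b^k$ blanks, $U$ recognizes exactly $\mathsf{FO}$-uniform $\mathsf{NC}$ using $k\lceil\log_2b\rceil^d$ loops, and exactly $\mathsf P$ using $b^j+k$ loops, as $d,j,k$ vary.*

For $d=0$, the number of loops is a constant that depends on the language. If one number $R$ sufficed for every language, then Lemma 9 would collapse $\mathsf{FO}$-uniform $\mathsf{TC}^0$ to the fixed depth $R+c_1$.

## 7 The Same Transformer Beyond Polynomial Padding

Lemmas 8 and 9 hold at every scale, and every size bound that is at least $n+2$ is polynomially related to a scale. Replacing $b$ by $B$ in the proof of Theorem 1 gives the general form of that theorem.

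**Theorem 3.** *For every scale $B$ and every $r$ definable at that scale,*
$$\{L(U;B^k,r+k):k\ge1\}=\mathsf{TC}_B[r].$$

**Corollary 3.1.** *Let $B$ range over the scales $b^{6n^j+1}$, for $j\ge1$. With $B^k$ blanks, $U$ recognizes exactly $\mathsf{CH}$ using $k$ loops, and exactly $\mathsf{PSPACE}$ using $b^i+k$ loops, as $i,j,k$ vary.*

*Proof.* We use the standard correspondence between quantifiers and circuit levels. A language is in $\mathsf{CH}$ if and only if it is given by a constant number of majority quantifiers over polynomial-length strings, followed by a polynomial-time predicate (Wagner, 1986; Torán, 1991). It is in $\mathsf{PSPACE}$ if and only if it is given in this way by polynomially many existential and universal quantifiers (Chandra et al., 1981).

For large $j$, a polynomial-time predicate is first-order in $\mathfrak A(w,B)$: guess its computation table as a tuple of numbers, and check the bits locally. The quantifier trees are therefore uniform circuits at scale $B$, of constant and polynomial depth respectively.

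Conversely, gate names at these scales have polynomially many bits, so the wiring is decidable in the polynomial hierarchy. A constant-depth circuit can then be evaluated in $\mathsf{CH}$, level by level. A polynomial-depth circuit can be evaluated depth-first in polynomial space. Theorem 3 completes the proof. ∎

## 8 Conclusion

The characterization of padded, looped transformers by threshold circuits remains true when the weights are fixed before the language is chosen. For the transformer $U$, padding matches circuit size up to a polynomial, and looping matches circuit depth up to an additive constant. The padding exponent identifies the circuit family. Under polynomial padding, width and heads beyond those of $U$ add nothing to any class $\mathsf{AHAT}^d_*$.

It would be interesting to know how small such a transformer can be, and how closely its padding can match that of a transformer designed for one language.

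## Limitations

**Efficiency.** The exponent $k$ encodes a truth table and is enormous. The results concern expressive power, and they say nothing about learnability or about the classes obtained with one fixed exponent.

**Transformer model.** We keep the averaging hard attention and masked pre-norm of Merrill and Sabharwal (2025), and each attention mean is rounded once. The additive upper bound of Lemma 9 is specific to $U$.

## A Datatype Assumptions

The datatype $\mathbb D$ is one of the following, with $a,e$ ranging over integers:
$$\{a2^{-p}:|a|\le4^p\},\qquad\{a2^e:|a|,|e|\le2^p\},\qquad\mathbb R.$$
Each matrix–vector product, normalization, attention score, attention mean and residual addition is computed exactly. Its result is then rounded coordinatewise to the nearest element of $\mathbb D$, with ties rounded up. This is the $p$-precise model of Merrill and Sabharwal (2025), with these as the basic operations. We use three properties.

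- **(D1)** For $|x|\le2^p$, rounding changes $x$ by at most $\varepsilon\max(1,|x|)$.
- **(D2)** If $x\in\mathbb D$, $|x|\le1$ and $|\delta|\le\varepsilon/8$, then $x(1+\delta)$ rounds to $x$.
- **(D3)** Rounding is monotone. It fixes the dyadic constants of the construction, and the multiples of $1/4$ of magnitude at most $N+R$.

Properties (D1) and (D3) are immediate for large $c_0$, as is (D2) in fixed point. For (D2) in floating point, let $y\ne x\ne0$ be representable. If $|y|<|x|/2$, then $|x-y|>|x|/2$. Otherwise, both are multiples of a power of two that is at least $\varepsilon\min(|x|,|y|)\ge\varepsilon|x|/2$. In either case $|x-y|\ge\varepsilon|x|/2$, while the perturbation is at most $\varepsilon|x|/8$.

Call a quantity *visible* if its magnitude is at least $N^{-O(1)}$. The constants here and in $O(\varepsilon)$ depend only on the construction. We choose $c_0$ last, so that every error $O(\varepsilon)$ that occurs is less than half of every visible quantity that occurs.

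## B Omitted Proofs

*Proof of Lemma 2.* Codes of numbers and flags are always read by Lemma 1. We use pre-norm in two other ways, both from Merrill and Sabharwal (2024).

- **Sign.** A feedforward sublayer that reads one scalar sees exactly $-1$, $0$ or $1$, and can record this in flags. The sign is correct whenever the scalar is zero or visible.
- **Direction.** A feedforward sublayer that reads a nonzero two-dimensional vector $\mathbf v$ can write $\gamma\operatorname{norm}(\mathbf v)$, using $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$. The error is at most $2\varepsilon$ per coordinate, so the result is a $\gamma$-vector. If $\|\mathbf v\|\ge1/2$, an error $O(\varepsilon)$ in $\mathbf v$ changes it by $O(\varepsilon)$.

**1. Positions, connectives and comparisons.** A head with zero query and value $\mathsf{bos}$ returns $u_i=1/(i+1)+O(\varepsilon)$. Define $H(i)$ to be the direction of $(1-u_i,u_i)$. Flags are combined by $1-f$ and $\operatorname{ReLU}(f+f'-1)$, both exactly. To compare two numbers, take the sign of the difference between the second coordinates of their codes. It is exactly zero for equal numbers. Otherwise it is visible, and it determines their order because $1/\sqrt{1+x^2}$ is decreasing.

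**Matching.** Consider a head whose query is the concatenated code of $F(i)$ and whose key is that of $G(j)$. All $j$ with $G(j)=F(i)$ have identical keys, and hence identical scores. By (1), every other score is visibly smaller than the squared length of the query. If some $j\le i$ matches, the head therefore attends to exactly the matches.

**2. Index.** Match $f(i)$ against the position $j$. There is exactly one match, and its codes are copied without error.

**3. Search.** Use the key also as the value. If a match exists, the mean equals the query exactly. If not, the inner product of the query with each value is visibly below the query's squared length. The same holds for the mean, so it differs visibly from the query in some coordinate. Coordinatewise sign tests distinguish the two cases.

**4. Rank.** Matching $F$ against itself attends to $J_i=\{j\le i:F(j)=F(i)\}$, which contains $i$. Average the second coordinate of $H(j)$ over $J_i$. The mean equals the second coordinate of $H(i)$ if $J_i=\{i\}$, and visibly exceeds it otherwise. A sign test thus marks the first position of each class.

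Averaging this mark over $J_i$ gives $u'_i=1/(q+1)+O(\varepsilon)$, where $q$ is the rank. The direction of $(1-u'_i,u'_i)$ is $\gamma\phi(q)+O(\varepsilon)$. Use it as a query, with key and value $H(j)$. By (1), the unique maximizer is $j=q$, so the head returns $H(q)$ exactly.

**5. Root.** Compute $u'_j$ as in part 4, with $F=\mathsf{bos}$. Then $u'_0=1$, and $u'_j=1/j+O(\varepsilon)$ for $j\ge1$. Since $\frac1j-\frac1{j+1}=\frac1{j(j+1)}$, the direction of
$$(1-\mathsf{bos}_j,\ u'_j-u_j+\mathsf{bos}_j)$$
is $\gamma\phi(j(j+1))+O(\varepsilon)$ for every $j\ge0$. Use it as the key, with query $H(i)$ and value $H(j)$. We claim that the unique maximizer is $j=\lfloor\sqrt i\rfloor$.

The direction of $\phi(x)$ turns monotonically with $x$. So for each $j\ge1$ there is a boundary $\beta_j$ such that $\phi(x)$ is closer to $\phi(j(j+1))$ than to $\phi(j(j-1))$ exactly when $x>\beta_j$. The angle between $\phi(x)$ and $\phi(t)$ has cotangent $(1+xt)/|x-t|$.

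- At $x=j^2$, both denominators equal $j$, so $\phi(j(j+1))$ is closer.
- At $x=j^2-1$ with $j\ge2$, the cotangent is $xj+\frac1{j-1}$ for $t=j(j-1)$ and $xj+\frac1{j+1}$ for $t=j(j+1)$. So $\phi(j(j-1))$ is closer. For $j=1$ this holds because $x=0=j(j-1)$.

Hence $j^2-1<\beta_j<j^2$. For an integer $i$, the exact scores therefore increase strictly up to $j=\lfloor\sqrt i\rfloor$ and decrease strictly afterwards. They are nonnegative, and their squares are rationals with denominators $N^{O(1)}$. The gap below the maximum is thus visible, and the head returns $H(\lfloor\sqrt i\rfloor)$ exactly. ∎
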